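\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zCG}{z^{CG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The Worst-Case Number of Master Problems\\ in Aggregated Column Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated column generation partitions the $m$ linking constraints of a Dantzig--Wolfe master into $r$ groups, replaces each group by a weighted sum, and revises the groups and weights until the Dantzig--Wolfe bound is recovered. We determine how many aggregated masters this takes in the worst case, when the problem is accessed only through these masters and their pricing problems. Let $\kappa$ be the product of bounds on the multipliers and the residuals, divided by the accuracy. For $r\le m-8$ and $\kappa$ at least a fixed power of $m$, the answer is $\Theta((m-r)\log\kappa)$. The lower bound holds for randomized rules that choose a new partition and new weights at every iteration and see every column that pricing could return for the current master. Thus, keeping $99\%$ of the rows improves on a single surrogate row by only a constant factor. We extend the lower bound, in a weaker form, to deterministic rules with overlapping groups. Finally, we consider two-stage stochastic programs with $n_1$ first-stage variables, $K$ scenarios and a bounded number of groups per variable. Deterministic rules that see only one optimal solution of each master, chosen adversarially, need $\Omega(n_1K)$ masters at inverse-polynomial accuracy. This is tight up to a logarithmic factor.
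\end{abstract}

\section{Introduction}\label{sec:intro}

Dantzig--Wolfe decomposition computes lower bounds for mixed-integer programs in which a tractable set $\mathcal X$ is intersected with $m$ linking constraints. The bound is
\begin{equation}\label{eq:dw}
\zCG=\min\{c^\top x: Ax=b,\ x\in\conv(\mathcal X)\},
\end{equation}
and it is usually computed by column generation. When $m$ is large, the master problem is expensive and its dual solutions are unstable. Two-stage stochastic mixed-integer programs (SMIPs) are a typical example. With $n_1$ first-stage variables and $K$ scenarios, they have $m=n_1K$ nonanticipativity constraints (NACs).

Kothari, Luedtke and Marshall~\cite{KLM} address this difficulty with \emph{aggregated column generation} (ACG). ACG partitions the linking constraints into $r$ groups and keeps one weighted sum of each group. The aggregated master is solved by column generation, and then either the partition is refined or the weights are updated. They prove that suitable weights recover $\zCG$ for any partition, and that the gap of their quasi-gradient weight update has limit inferior zero. Their experiments on SMIPs recover the bound with a fraction of the NACs. As next steps, they suggest combining refinement with weight updates, improving the step sizes, and applying the method to general linking systems.

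These suggestions share a question. How many aggregated masters does the best possible rule need, and how does this number fall as the masters are allowed more rows? Since optimal weights exist, the difficulty lies entirely in finding them. A master with $r$ rows optimizes the Lagrangian dual over an $r$-dimensional subspace, so one might expect a saving of a factor $r$ over methods that examine one multiplier at a time. We show that the saving is only a factor $m/(m-r)$ in the worst case.

Aggregation within column generation was developed for set-partitioning, packing and covering masters~\cite{EVSD,CCDY}. Weighted sums of constraints are the subject of surrogate duality~\cite{Glover,Muller}, where weights are classically found by cutting planes or subgradient-like steps~\cite{Dyer,KR}. Ermoliev, Kryazhimskii and Ruszczy\'nski~\cite{EKR} give convergent aggregation methods for convex programs, and Vu, Poirion and Liberti~\cite{VPL} analyze a single dense random aggregation of a linear program. These works provide algorithms and guarantees. We are not aware of an earlier lower bound for rules that may choose their partitions and weights freely.

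Lower bounds are available in other oracle models. Minimizing a convex function of $m$ variables to relative accuracy $1/\kappa$ takes $\Theta(m\log\kappa)$ local queries~\cite{NY}, also for randomized methods~\cite{BGP}. Klein and Young~\cite{KY} bound the iterations of Dantzig--Wolfe-type methods for packing and covering, and Bubeck et al.~\cite{BJLLS} study polynomially many parallel queries. None of these bounds applies to an aggregated master, whose pricing problems range over a whole subspace of dimension up to $m-1$. Our main step is to construct instances on which that subspace is no more informative than a single query.

\paragraph{Contributions.}
Section~\ref{sec:model} defines the model and the parameter $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item For weighted partitions with at most $r\le m-8$ groups and $\kappa\ge m^{C}$, the worst-case number of masters is $\Theta((m-r)\log\kappa)$ (Theorem~\ref{thm:main}). The lower bound allows randomization, arbitrary regrouping, and unlimited exact pricing at multipliers of the current master. A rule that never changes its partition and uses only residuals attains it.
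\item Moderate overlap does not remove the obstacle. Deterministic rules whose $r\le m-8$ rows contain $r+\omega$ nonzero weights, with $\omega\ge m-r$, need $\Omega((m-r)^2/\omega)$ masters at inverse-polynomial accuracy (Theorem~\ref{thm:overlap}).
\item For SMIPs whose NACs are grouped by first-stage variable into at most $qn_1$ rows, with $n_1\ge16q$ and $K\ge4q$, deterministic rules that see one adversarially chosen optimal solution of each master need $\Omega(n_1K/q^3)$ masters at inverse-polynomial accuracy (Theorem~\ref{thm:smip}). For fixed $q$ this is tight up to a logarithmic factor.
\end{enumerate}
All three results count masters in the worst case. They do not concern running time or typical instances.

\paragraph{Organization.}
Section~\ref{sec:general} treats general linking constraints and proves Theorems~\ref{thm:main} and~\ref{thm:overlap}. Section~\ref{sec:smip} treats SMIPs, and Section~\ref{sec:conclusion} concludes.

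\section{The Number of Masters in Dantzig--Wolfe Decomposition}\label{sec:general}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_V$ for the orthogonal projection onto a subspace $V$. The letters $c$ and $C$, when they denote scalars, are positive absolute constants that may change between occurrences.

\subsection{Aggregated Masters and Aggregation Rules}\label{sec:model}

We assume that $\conv(\mathcal X)$ is a polytope and that \eqref{eq:dw} is feasible. The \emph{column} of a point $x\in\conv(\mathcal X)$ is the pair $(\gamma,g)=(c^\top x,\,b-Ax)$ of its cost and its residual. Let $\mathcal C$ be the set of all columns. Pricing at a multiplier $\pi\in\R^m$ solves
\[
LR(\pi)=\min\{\gamma+\ip{\pi}{g}:(\gamma,g)\in\mathcal C\},
\]
and $\zCG=\max_\pi LR(\pi)$. Any finite list of columns defines an instance, in which binary variables select one column from the list.

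A matrix $W$ with $m$ columns and row space $V$ defines an \emph{aggregated master}. By linear programming duality, its bound is
\begin{equation}\label{eq:master}
z(W)=\min\{\gamma:(\gamma,g)\in\mathcal C,\ Wg=0\}=\max_{\pi\in V}LR(\pi).
\end{equation}
We call $W$ a \emph{weighted partition} if its rows have disjoint supports. These are the masters of~\cite{KLM}. Unit-weight rows over a nested family of $r$ sets, which arise when parent aggregates are kept after splitting, have the row space of a weighted partition with at most $r$ groups.

An \emph{aggregation rule} chooses $W_1,W_2,\dots$ adaptively, with unlimited computation and memory. It is given an accuracy $\varepsilon$, a bound $R$ on the norm of some optimal multiplier, and a bound $L$ on the norms of all residuals. We set
\[
\kappa=RL/\varepsilon .
\]
A master is \emph{accurate} if $z(W)\ge\zCG-\varepsilon$. Rescaling the costs and the residuals shows that only $\kappa$ matters. The rule is not given a description of $\mathcal X$, and it learns about the instance in one of two ways.
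\begin{itemize}
\item A \emph{solution-based} rule sees one optimal primal--dual solution of each master. Partition refinement, the quasi-gradient method, and any combination of the two are of this type.
\item A \emph{full-information} rule sees, for every $\pi$ in the row space of the current master, all columns that are optimal in pricing at $\pi$. This includes every column that exact pricing could return while the master is being solved, and it determines all optimal solutions of \eqref{eq:master}.
\end{itemize}

\subsection{A Cutting-Plane Weight Update}

The upper bounds in this paper come from applying the center-of-gravity method (see~\cite{NY}) to the weights. The cuts are the standard ones of surrogate duality~\cite{Dyer,KR}. We include the short analysis for completeness.

\begin{algorithm}[H]
\caption{Centroid Weights for a Fixed Partition}\label{alg:centroid}
\begin{algorithmic}[1]
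\State \textbf{Input:} A partition of $[m]$. Let $S$ be the union of its groups of size at least two.
\State Give each singleton group weight one, and set $Y\gets\{y\in\R^S:|y|\le2R\}$.
\Repeat
\State Use the centroid $w$ of $Y$ as the weights on $S$.
\State Solve the master, and let $g$ be the residual of an optimal solution.
\State $Y\gets Y\cap\{y:\ip{y}{g_S}\ge0\}$.
\Until{$g=0$ or the iteration limit is reached.}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
If $\kappa\ge1$, one of the first $1+3|S|\log(2\kappa)$ masters in Algorithm~\ref{alg:centroid} is accurate.
\end{proposition}

\begin{proof}
Let $\pi^*$ be an optimal multiplier with $|\pi^*|\le R$. Consider an inaccurate master, with optimal column $(\gamma,g)$. Then $g\ne0$, $g$ is supported on $S$, and $\ip{w}{g_S}=0$. The cut therefore passes through the centroid. By Gr\"unbaum's inequality~\cite{Grunbaum}, such a cut keeps at most a fraction $1-1/e$ of the volume. Moreover, $\zCG=LR(\pi^*)\le\gamma+\ip{\pi^*}{g}$, so $\ip{\pi^*_S}{g_S}>\varepsilon$. Hence the cut keeps the ball of radius $\varepsilon/L\le R$ around $\pi_S^*$. After $T$ inaccurate masters, $(1-1/e)^T\ge(2\kappa)^{-|S|}$, which gives $T\le3|S|\log(2\kappa)$.
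\end{proof}

\subsection{A Subspace That Sparse Aggregations Cannot Approximate}\label{sec:subspace}

Let $s=m-r$. We call a subspace of $\R^m$ \emph{$(r,\omega)$-sparse} if it is contained in the row space of an $r\times m$ matrix of rank $r$ with at most $r+\omega$ nonzero entries. Two cases are of interest.
\begin{itemize}
\item The row space of a weighted partition with at most $r$ groups is $(r,s)$-sparse. To see this, refine the partition to exactly $r$ groups, and put unit weights on any group whose weights all vanish.
\item The row space of a matrix with at most $r$ rows and at most $\omega$ nonzero entries is $(r,\omega)$-sparse. To see this, delete dependent rows and append coordinate vectors.
\end{itemize}

We construct a subspace $D$ of dimension about $s/4$ in which every sparse subspace is close to only a few directions. This is a quantitative form of the idea that a generic subspace has small \emph{inner dimension}, in the terminology of Paturi and Pudl\'ak~\cite{PP}. We start with a standard estimate.

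\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a $p\times n$ matrix with independent standard Gaussian entries, and let $0<\delta\le B$. The probability that $\|\Gamma\|\le B$ and $|\Gamma y|\le\delta|y|$ for all $y$ in some $d$-dimensional subspace is at most $(3B/\delta)^{nd}(2\delta)^{pd}$.
\end{lemma}

\begin{proof}
By volume comparison, there is a family of at most $(3B/\delta)^{nd}$ orthonormal $d$-frames that approximates every orthonormal $d$-frame to within $\delta/B$ in each vector. On the stated event, some frame in the family has $|\Gamma y_j|\le2\delta$ for $j=1,\dots,d$. For a fixed frame, the vectors $\Gamma y_j$ are independent standard Gaussians. Each has norm at most $2\delta$ with probability at most $(4\delta/\sqrt{2\pi})^p\le(2\delta)^p$.
\end{proof}

We also use Warren's theorem~\cite{Warren}, in the form that allows zero signs~\cite{PR}. It states that $N$ real polynomials of degree at most $\Delta$ in $v\le N$ variables realize at most $(C\Delta N/v)^v$ sign vectors in $\{-,0,+\}^N$.

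\begin{lemma}\label{lem:subspace}
Let $s=m-r\ge8$ and $s\le\omega\le m^2$. Set $n=\lfloor s/4\rfloor$ and $d=\lceil2\omega/s\rceil$. There are a number $\delta=m^{-C}$ and an $n$-dimensional subspace $D\subset\R^m$ with the following property. For every $(r,\omega)$-sparse $V$, there is a subspace $U\subseteq D$ with $\dim U\le d-1$ and
\begin{equation}\label{eq:transversal}
\dist(y,V)\ge\delta\,\dist(y,U)\qquad\forall\,y\in D.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider the row spaces of $r\times m$ matrices $W$ of rank $r$ with at most $r+\omega$ nonzero entries. We first approximate all of them by a small family.

Scale each row so that one of its entries equals one. At most $\omega$ other entries are nonzero. The rows with more than one nonzero entry number at most $\omega$ and contain at most $2\omega$ nonzero entries. Up to the order of the rows, the positions of these entries and the choice of the normalized ones can be specified in $(2m^2+1)^{2\omega}$ ways. The remaining rows are at least $r-\omega$ distinct coordinate vectors. They omit at most $s+\omega\le2\omega$ coordinates, so they can be specified in $(m+1)^{2\omega}$ ways. There are thus at most $m^{C\omega}$ patterns, each with at most $\omega$ free entries.

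Fix a pattern. The entries of $P_V=W^\top(WW^\top)^{-1}W$ have the form $p_{ij}/p$. Here $p=\det(WW^\top)>0$, and $p$ and $p_{ij}$ are polynomials of degree at most $2m$ in the free entries. The signs of the $O(m^3/\delta)$ polynomials
\[
p_{ij}-a(\delta/m)\,p,\qquad i,j\in[m],\quad a\in\mathbb Z,\quad |a|\le m/\delta+1,
\]
determine each entry of $P_V$ to within $\delta/m$. Choose one row space for every pattern and every realized sign vector. By Warren's theorem, this gives a family $\mathcal N$ of at most $(m^C/\delta)^\omega$ subspaces of dimension $r$. Every $V$ satisfies $\|P_V-P_{V'}\|\le\delta$ for some $V'\in\mathcal N$.

Let $Q$ be a standard Gaussian $m\times n$ matrix, and let $D$ be its range. Since $\mathbb E\|Q\|\le2\sqrt m$, we have $\|Q\|\le B:=4\sqrt m$ with probability at least $1/2$. Suppose that $\|Q\|\le B$, and that for some $V$ the inequality $\dist(y,V)\le\delta|y|$ holds on a $d$-dimensional subspace of $D$. Then, for some $V'\in\mathcal N$, we have $|P_{V'^\perp}Qu|\le2\delta B|u|$ on a $d$-dimensional subspace of $\R^n$. For fixed $V'$, the map $P_{V'^\perp}Q$ is a standard Gaussian $s\times n$ matrix. By Lemma~\ref{lem:gauss}, together with $n\le s/4$ and $\omega\le sd/2$, this event has probability at most
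\[
\Bigl(\frac{m^C}{\delta}\Bigr)^{\omega}\Bigl(\frac{3}{2\delta}\Bigr)^{nd}(4\delta B)^{sd}
\le\bigl(m^{C}\delta^{1/4}\bigr)^{sd}.
\]
This is less than $1/2$ when $\delta$ is a sufficiently small fixed power of $1/m$.

Hence there is a $D$ such that, for every $V$, the restriction of $P_{V^\perp}$ to $D$ has at most $d-1$ singular values in $[0,\delta]$. The span $U$ of the corresponding right singular vectors satisfies \eqref{eq:transversal}.
\end{proof}

We next build instances whose useful multipliers all lie close to $D$. Fix orthonormal coordinates $y=(y_0,\dots,y_{n-1})$ on $D$, with first basis vector $e_0$, and an orthonormal basis $\{f_i\}$ of $D^\perp$. Let $0<\rho<1$, and let $\mathcal H\subset D$ be a finite nonempty set of vectors of norm at most one. The instance $I(\mathcal H,\rho)$ has the columns
\[
(0,g)\ \ (g\in\mathcal H),\qquad(-1,e_0),\qquad(1,\pm\Lambda f_i),\qquad\text{where }\Lambda=\frac{3\sqrt m}{\delta\rho}.
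\]
Write $h(y)=\min_{g\in\mathcal H}\ip{g}{y}$. For $\pi=y+y'$ with $y\in D$ and $y'\in D^\perp$, we have
\[
LR(\pi)=\min\{h(y),\phi(\pi)\},\qquad
\phi(\pi)=\min\Bigl\{y_0-1,\ 1-\Lambda\max_i|\ip{f_i}{y'}|\Bigr\}.
\]
The rule may be told everything about the instance except $\mathcal H$.

\begin{lemma}\label{lem:reduction}
The instance $I(\mathcal H,\rho)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $y^*\in D$ satisfies $h(y^*)\ge1$ and $y_0^*\ge2$, then $\zCG=1$ and $y^*$ is an optimal multiplier.
\item Let $V$ be $(r,\omega)$-sparse, let $U$ be given by Lemma~\ref{lem:subspace}, and set
\[
\mathcal K(U)=\{y\in D\setminus\{0\}:\dist(y,U)\le\rho|y|\}.
\]
The full information on $V$ is determined by the vectors of $\mathcal H$ that attain $h(y)$ for $y\in\mathcal K(U)$. If $h\le0$ on $\mathcal K(U)$, then the master with row space $V$ has bound at most $0$.
\end{enumerate}
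\end{lemma}

\begin{proof}
For (a), we have $LR(y^*)=1$, and the average of the columns $(1,\pm\Lambda f_1)$ is feasible with cost one.

For (b), let $\pi=y+y'\in V$, and suppose that $\phi(\pi)\ge-|y|$. Then $y_0-1\ge-|y|$, so $|y|\ge1/2$. Also $\Lambda\max_i|\ip{f_i}{y'}|\le1+|y|\le3|y|$. Hence
\[
\dist(y,V)\le|y'|\le3\sqrt m\,|y|/\Lambda=\delta\rho|y|,
\]
and \eqref{eq:transversal} gives $y\in\mathcal K(U)$. Consequently, if $y\notin\mathcal K(U)$, then $\phi(\pi)<-|y|\le\min\{h(y),0\}$. At such a multiplier, $LR(\pi)<0$ and no column from $\mathcal H$ is optimal. Both claims follow.
\end{proof}

\subsection{Weighted Partitions}

For weighted partitions, $\omega=s$ and $d=2$. The cone $\mathcal K(U)$ is therefore contained in a thin neighborhood of a line, however many groups the partition has. This leads to our main result.

\begin{theorem}[Complexity of Aggregated Column Generation]\label{thm:main}
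There are absolute constants $c,C>0$ such that the following holds whenever $1\le r\le m-8$ and $\kappa\ge m^C$.
\begin{enumerate}[label=(\alph*)]
\item There is a deterministic solution-based rule, using weighted partitions with $r$ groups, that finds an accurate master within $C(m-r)\log\kappa$ masters on every instance.
\item For every randomized full-information rule using weighted partitions with at most $r$ groups, there is an instance on which, with probability at least $3/4$, none of the first $c(m-r)\log\kappa$ masters is accurate.
\end{enumerate}
\end{theorem}

In the proof of (b), the set $\mathcal H$ is a homogeneous version of the nested-interval construction of Nemirovski and Yudin~\cite{NY}. Step~4 is the string-guessing argument of Braun, Guzm\'an and Pokutta~\cite{BGP}. We add random offsets so that a neighborhood of a query reveals no more than the query itself.

\begin{proof}
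For (a), apply Proposition~\ref{prop:upper} with $r-1$ singletons and one group of size $m-r+1$. We now prove (b), with $\varepsilon=1/2$. Fix an integer $H\ge16$, and set
\[
T=\Bigl\lfloor\frac{(n-1)H}{16}\Bigr\rfloor,\qquad
\tau=\frac{32^{-H}}{256\,nHT},\qquad \rho=\frac{\tau}{24n}.
\]

\emph{Step 1: the random instance.} For $1\le i\le n-1$ and $1\le j\le H$, draw independently a uniform sign $\sigma_{ij}\in\{\pm1\}$ and a uniform offset $\theta_{ij}\in[1/16,1/8]$. Define $a_{i0}=0$ and $a_{ij}=a_{i,j-1}+\frac38\,4^{1-j}\sigma_{ij}$. The \emph{hidden pieces} are the linear functions
\[
\ell_{ij}(y)=32^{-j}\bigl[\theta_{ij}\,y_0-\sigma_{ij}\,4^{j-1}(y_i-a_{i,j-1}y_0)\bigr].
\]
The \emph{public pieces} are $(\pm y_i-y_0)/2$ for $1\le i\le n-1$. Let $F$ be the maximum of all pieces, and let $\mathcal H$ consist of their negated coefficient vectors. Then $h=-F$. Since $|a_{ij}|\le1/2$, we have
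\begin{equation}\label{eq:small}
|\ell_{ij}(y)|\le(|y_0|+|y_i|)/32 ,
\end{equation}
and every vector of $\mathcal H$ has norm at most one.

Let $z_i^*=a_{iH}$. Then $|z_i^*-a_{ij}|\le4^{-j}/2$, so $\sigma_{ij}4^{j-1}(z_i^*-a_{i,j-1})\ge1/4$. At $(1,z^*)$, each hidden piece is therefore at most $-32^{-H}/8$, and each public piece is at most $-1/4$. Lemma~\ref{lem:reduction}(a), applied to $y^*=8\cdot32^H(1,z^*)$, gives $\zCG=1$. We may take $R=8\sqrt n\,32^H$ and $L=\Lambda$, and then
\begin{equation}\label{eq:cond}
RL/\varepsilon\le m^C\,4096^H.
\end{equation}

\emph{Step 2: each master sees one small ball.} Call $y$ \emph{central} if $y_0>\frac34\max_{i\ge1}|y_i|$. If $y\ne0$ is not central, \eqref{eq:small} shows that the largest public piece is positive and exceeds all hidden pieces. Thus only central points matter. By homogeneity we write them as $(1,z)$, and then $|(1,z)|\le2\sqrt n$.

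Consider master $t$ and its subspace $U$, which has dimension at most one. If $\mathcal K(U)$ has no central point, the master reveals nothing and has bound at most $0$. Otherwise, fix a central point $(1,z_t)\in\mathcal K(U)$, chosen as a function of the master. Let $(1,z)$ be any other central point of $\mathcal K(U)$. The unit vectors along these two points are each within $2\rho$ of a unit vector of $U$. Their first coordinates are at least $1/(2\sqrt n)$, so it is the same unit vector, and they are within $4\rho$ of each other. Dividing by the first coordinates gives
\[
|z-z_t|\le4\rho\,(2\sqrt n+4n)\le\tau .
\]
All pieces are $1$-Lipschitz. By Lemma~\ref{lem:reduction}(b), the full information is determined by the public pieces and the pieces whose value at $(1,z_t)$ is at least $F(1,z_t)-2\tau$. The master has bound at most $0$ if $F(1,z_t)\ge\tau$.

\emph{Step 3: a ball reveals no more than its center.} Fix the random bits of the rule, and break ties between values of pieces by a fixed order on their labels. In a \emph{simulated run}, the query $z_t$ reveals only the maximal piece at $(1,z_t)$. The rule is then answered as if the public pieces and the pieces revealed so far were the only ones. The simulation \emph{fails} if, for some $t\le T$, a hidden piece that is still unrevealed after query $t$ has value at least $F(1,z_t)-2\tau$ at $(1,z_t)$. By Step~2, if it does not fail, the simulated and true runs agree through master $T$.

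Fix a hidden piece $\ell_{ij}$, and condition on all random variables except $\theta_{ij}$. Consider the simulated run with $\ell_{ij}$ deleted. Its queries $z_t'$ and maximal values $F_t'$ do not depend on $\theta_{ij}$. The two simulated runs agree for as long as $\ell_{ij}$ is unrevealed. Hence $\ell_{ij}$ can cause a failure only if
\[
\ell_{ij}(1,z_t')\in[F_t'-2\tau,\ F_t']\qquad\text{for some }t\le T.
\]
The left-hand side is uniform on an interval of length at least $32^{-H}/16$. Summing over $t$ and over all hidden pieces, the failure probability is at most $nH\cdot T\cdot2\tau\cdot16\cdot32^H=1/8$.

\emph{Step 4: each query uncovers at most two signs on average.} Condition on the offsets, and define
\[
\psi_{ij}(z)=32^{-j}\bigl[\theta_{ij}+4^{j-1}|z_i-a_{i,j-1}|\bigr].
\]
This function depends only on the signs $\sigma_{i1},\dots,\sigma_{i,j-1}$. We have $\ell_{ij}(1,z)\le\psi_{ij}(z)$, with equality for at least one of the two values of $\sigma_{ij}$. Moreover,
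\[
\psi_{i,j+1}(z)\le32^{-j}\Bigl[\frac{13}{256}+\frac18\,4^{j-1}|z_i-a_{i,j-1}|\Bigr]<\psi_{ij}(z).
\]

We answer the simulated queries while keeping, for each $i$, a prefix of \emph{known} signs. A hidden piece is known if all signs on which it depends are known, and public pieces are always known. At a query $z$, consider each $i$ that still has an unknown sign. Let $u_i=\psi_{ij}(z)$, where $j$ is its first unknown position, and give $u_i$ the label of $\ell_{ij}$. Then $u_i$ is an upper bound on all unknown pieces of coordinate $i$. If a known piece beats every $u_i$, the maximal piece is known and we stop. Otherwise, we uncover the next sign of the coordinate with the largest $u_i$, and repeat.

Each uncovered sign is uniform given the past. With probability at least $1/2$, the new piece attains $u_i$, and the procedure stops. Thus $T$ queries uncover at most $2T\le(n-1)H/8$ signs in expectation. By Markov's inequality, with probability at least $7/8$ some sign is still unknown after query $T$. In that case, every query satisfies
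\[
F(1,z_t)\ge32^{-H}/16>\tau .
\]

\emph{Step 5: conclusion.} By Steps 2--4, with probability at least $3/4$ the first $T$ masters all have bound at most $0$, whereas $\zCG=1$. By averaging, some fixed instance has this property over the random bits of the rule alone. Finally, take $H=\lfloor\log\kappa/(2\log4096)\rfloor$. If $\kappa$ is at least a sufficiently large fixed power of $m$, then $H\ge16$ and the right-hand side of \eqref{eq:cond} is at most $\kappa$. Since $n-1\ge s/16$, we have $T\ge c(m-r)\log\kappa$.
\end{proof}

The difficulty of these instances comes from the partition structure, not from the number of rows. The subspace $D$ is known in advance and contains $y^*$. A single master with $\lfloor(m-r)/4\rfloor$ dense rows spanning $D$ is therefore exact on every one of them.

\subsection{Overlapping Groups}

We next allow a constraint to appear in several rows. The proof combines Lemma~\ref{lem:reduction} with the classical device of answering each query by a new orthogonal vector~\cite{NY}.

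\begin{theorem}[Sparse Aggregation]\label{thm:overlap}
Let $1\le r\le m-8$, $m-r\le\omega\le m^2$ and $\kappa\ge m^C$, where $C$ is an absolute constant. For every deterministic full-information rule whose row spaces are $(r,\omega)$-sparse, there is an instance on which none of the first $(m-r)^2/(48\omega)$ masters is accurate.
\end{theorem}

\begin{proof}
Let $T=\lfloor s^2/(48\omega)\rfloor$, and assume $T\ge1$. Since $d\le3\omega/s$ and $n-1\ge s/16$, we have $Td\le n-1$. Set $\varepsilon=1/2$, $\rho=1/(10n^2)$, $\beta=2\sqrt n\rho$ and $\beta_t=(T+1-t)\beta$.

Let $U_t$ be the subspace of Lemma~\ref{lem:subspace} for master $t$. Choose a unit vector $u_t\in D$ orthogonal to $e_0$, to $U_1,\dots,U_t$, and to $u_1,\dots,u_{t-1}$. This imposes at most $td\le n-1$ linear conditions. Let \emph{block $t$} consist of the vectors $u_t/2\pm\beta_t e_i$, where $e_i$ ranges over the coordinate vectors of $D$. Let $\mathcal H$ be the union of the $T$ blocks. Its vectors have norm at most one, and
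\[
h(y)=\min_{t\le T}\bigl\{\ip{u_t}{y}/2-\beta_t\|y\|_\infty\bigr\}.
\]

If $y\in\mathcal K(U_t)$ and $t'\ge t$, then $|\ip{u_{t'}}{y}|\le\rho|y|\le\beta\|y\|_\infty/2$. Hence the term for block $t$ is negative and is strictly smaller than the term for every later block. By Lemma~\ref{lem:reduction}(b), master $t$ has bound at most $0$, and its full information depends only on $u_1,\dots,u_t$. The adaptive choice of these vectors is therefore consistent with the final instance.

The point $y^*=2e_0+4\sum_tu_t$ has $|y^*|\le5\sqrt T$ and $h(y^*)\ge2-5T^{3/2}\beta\ge1$. Thus $\zCG=1$, and $R=5\sqrt T$ and $L=\Lambda$ are at most $m^C$.
\end{proof}

For example, suppose that $r\le0.99\,m$ and that each constraint appears in at most $\Delta$ rows. Then $\Omega(m/\Delta)$ masters are needed. The bound also remains $\Omega(m)$ if a weighted partition with $r\le0.99\,m$ groups is supplemented by a fixed number of dense rows. This covers pricing at combinations of master multipliers and a stability center, because the center can be counted as one more row.

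\section{Application to Two-Stage Stochastic Mixed-Integer Programs}\label{sec:smip}

For a two-stage SMIP, the linking constraints are the NACs $x_{ik}=\bar x_i$ for $i\in[n_1]$ and $k\in[K]$. Here $x_k$ is the copy of the first-stage decision in scenario $k$, and the consensus variable $\bar x$ lies in the first-stage polytope $\mathcal Q$. A weighted partition is \emph{by variable} if each group contains NACs of only one first-stage variable. Its rows have the form
\[
\sum_{k\in G}w_{ik}(x_{ik}-\bar x_i)=0,\qquad G\subseteq[K].
\]
The masters of~\cite{KLM} are of this form, and their weight update uses $n_1$ rows. Its average-based variant is included, because an aggregated average-based row is a row of this form whose weights sum to zero.

Theorem~\ref{thm:main} does not apply to this structured setting. Pricing separates by scenario, so with unit weights the $n_1$ master multipliers already range over all pricing problems of each scenario. Unlimited access to these problems would reveal optimal weights after one master. We therefore consider solution-based rules. After each master, such a rule sees the optimal value, the vectors $\bar x,x_1,\dots,x_K$ of one optimal solution, and one optimal dual solution. The rule must work whichever optimal solutions are returned.

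Proposition~\ref{prop:upper} shows that $O(n_1K\log(2\kappa))$ masters with $n_1$ rows suffice. The next theorem shows that the dependence on the full number of NACs is unavoidable.

\begin{theorem}[Aggregation of Nonanticipativity Constraints]\label{thm:smip}
Let $q\ge1$ be an integer, and let $n_1\ge16q$ and $K\ge4q$. Consider a deterministic solution-based rule that uses weighted partitions by variable with at most $qn_1$ rows. There is an instance with $K$ equally likely scenarios and $R,L\le(n_1K)^C$, together with a choice of optimal master solutions, such that $\zCG\ge1$ and each of the first $n_1K/(2048q^3)$ masters has bound $0$. The instance has relatively complete recourse and needs no integer variables.
\end{theorem}

\begin{proof}
Write $n=n_1$ and $n'=\lfloor n/4\rfloor$. We construct polytopes $X_k\subset\R^n$ while the rule runs. The first-stage cost is zero, $\mathcal Q$ is a large box, and the recourse cost in scenario $k$ is $4K$ times the $\ell_1$-distance from $x$ to $X_k$. Each master will have a feasible solution with $x_k\in X_k$ for all $k$. That solution has cost zero, so it is optimal, and the zero dual solution is optimal as well.

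\emph{Step 1: a well-spread subspace.} There is an $n'$-dimensional subspace $D\subset\R^n$ such that, with $E=D^\perp$ and $\alpha=32000\,n$,
\begin{equation}\label{eq:spread}
|v|\le\alpha\,(|v_I|+|P_Ev|)\qquad\forall\,v\in\R^n,\quad I\subseteq[n],\ |I|\ge n/2 .
\end{equation}
To see this, let $D$ be the range of a standard Gaussian $n\times n'$ matrix. Apply Lemma~\ref{lem:gauss} to each submatrix with $\lceil n/2\rceil$ rows, with $d=1$, $B=4\sqrt n$ and $\delta=1/(1000B)$. The total probability is at most $(192B\delta)^{n/4}<1/2$. So for some $D$ we have $|y_I|\ge(\delta/B)|y|$ for all $y\in D$ and all such $I$. Applying this to $y=P_Dv$ gives \eqref{eq:spread}.

Fix a unit vector $e_0\in D$. Form $\lfloor K/(4q)\rfloor$ disjoint \emph{teams} of $4q$ scenarios. In each team, one scenario has base point $b_k=e_0$ and the others have $b_k=-e_0$. Each scenario keeps a list of points of $D$, initially $\{b_k\}$. Each team keeps a list of \emph{stored vectors}, initially empty. A team and its scenarios are \emph{live} while the team has fewer than $B_0=\lfloor n'/(4q)\rfloor$ stored vectors, and \emph{dead} afterwards. Scenarios outside the teams are dead from the start and have $b_k=0$.

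\emph{Step 2: few scenarios are needed to satisfy a master.} Consider one master, with row space $V\subset\R^{nK}$. Set $\eta=1/(4K\alpha\sqrt n)$. Call a NAC \emph{heavy} if the absolute value of its weight exceeds $\eta$ times the norm of its row.

We choose a set $J$ of live scenarios greedily. A row is \emph{covered} if it contains heavy NACs of at least two scenarios in $J$. While some live scenario outside $J$ has more than $n/2$ heavy NACs in uncovered rows, add it to $J$. The NACs of a scenario lie in distinct rows, and each row is counted at most twice before it becomes covered. There are at most $qn$ rows, so $|J|\le4q-1$.

Let $J'=J\setminus\{j\}$ for any $j\in J$, or $J'=\emptyset$ if $J$ is empty. Set $E_k=\R^n$ if $k$ is dead or $k\in J'$, and $E_k=E$ otherwise. For $\pi\in V$, define
\[
N(\pi)=\Bigl|\sum_k\pi_k\Bigr|+\sum_k|P_{E_k}\pi_k| .
\]
We claim that
\begin{equation}\label{eq:coercive}
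|\pi|\le4\eta^{-2}N(\pi)\qquad\forall\,\pi\in V.
\end{equation}
On the support of each row, $\pi$ is a multiple of that row. A covered row contains a heavy NAC of a scenario in $J'$, so all entries of $\pi$ in that row are at most $N(\pi)/\eta$ in absolute value. An entry at a NAC that is not heavy is at most $\eta|\pi|$ in absolute value. Every live scenario $k\notin J$ has at least $n/2$ entries of these two kinds. By \eqref{eq:spread},
\[
|\pi_k|\le\alpha\sqrt n\,\bigl(\eta|\pi|+2N(\pi)/\eta\bigr).
\]
The same bound is immediate when $E_k=\R^n$. For the remaining scenario, $|\pi_j|\le N(\pi)+\sum_{k\ne j}|\pi_k|$. Summing gives $|\pi|\le N(\pi)+|\pi|/2+N(\pi)/\eta^2$, which proves \eqref{eq:coercive}.

Consider the linear map $(\bar x,\xi)\mapsto P_V(\xi_k-\bar x)_{k\in[K]}$ on $\R^n\times\prod_kE_k$. By \eqref{eq:coercive}, its adjoint is bounded below on $V$ by $1/A_1$, where $A_1=4\eta^{-2}\sqrt{K+1}$. The map therefore has a linear right inverse of norm at most $A_1$. Thus every $\zeta\in\R^{nK}$ has a \emph{correction} $(\bar x,\xi)$, linear in $\zeta$ and of norm at most $A_1|\zeta|$, such that $\xi_k\in E_k$ and the points $x_k=\zeta_k+\xi_k$ satisfy all aggregated rows with consensus $\bar x$.

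\emph{Step 3: the returned solution.} First correct $\zeta=(b_k)_k$, using any admissible $J'$. This gives a solution $(\bar x^0,x^0)$ of the aggregated rows with $P_Dx^0_k=b_k$ for live $k\notin J$. It also has $|x_k^0|\le A_2:=1+A_1\sqrt K$ for all $k$.

Next, for each $j\in J$, use $J'=J\setminus\{j\}$ to correct the vector $\zeta$ that equals a unit vector $u\in D$ in scenario $j$ and is zero elsewhere. This gives a solution $(\bar x^j,x^j)$ with $P_Dx^j_j=u$, and with $P_Dx_k^j=0$ for live $k\notin J$. We choose $u$ so that, for every $l\in J$, the vector $P_Dx_l^j$ is orthogonal to $e_0$ and to the stored vectors of the team of $l$. These are at most $|J|B_0<n'$ linear conditions on $u$, so such a choice exists.

Let $M=12nA_2^2$. There are numbers $\mu_j\in[0,4M|J|]$ such that
\[
v_l:=\sum_{j\in J}\mu_jP_Dx_l^j\qquad\text{satisfies}\qquad|v_l|\ge M\quad\forall\,l\in J.
\]
Indeed, choose them independently and uniformly. Given the others, $|v_l|<M$ confines $\mu_l$ to an interval of length $2M$, and this has probability at most $1/(2|J|)$.

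We return $(\bar x,x)=(\bar x^0,x^0)+\sum_{j\in J}\mu_j(\bar x^j,x^j)$. The aggregated rows are homogeneous, so this point satisfies them. For each $l\in J$, we add $P_Dx_l=P_Dx_l^0+v_l$ to the list of $l$ and store $v_l$ in its team. All returned vectors have norm at most some $\Lambda_0\le(nK)^C$ that can be fixed in advance.

\emph{Step 4: the final instance.} Stop after $T=\lfloor nK/(2048q^3)\rfloor$ masters, and let $\mathcal Q=[-\Lambda_0,\Lambda_0]^n$. For dead scenarios, set $X_k=\mathcal Q$. For live scenarios, let $X_k$ be the convex hull of the list of $k$ plus $E\cap\mathcal Q$. Every returned $x_k$ lies in $X_k$, as required.

Each master stores fewer than $4q$ vectors. There are at least $K/(8q)$ teams, and $B_0\ge n/(64q)$. Hence some team $\Gamma$ is still live. We show that no point $x$ is within Euclidean distance $1/4$ of $X_k$ for all $k\in\Gamma$.

If $x$ were such a point, there would be points $p_k$ in the convex hulls of the lists with $|p_k-p_{k'}|\le1/2$ for all $k,k'\in\Gamma$. Write
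\[
p_k=a_k+\sum_t\lambda_{kt}v_{kt}.
\]
Here $v_{kt}$ is the vector stored for $k$ at master $t$, and $\lambda_{kt}$ is the weight of the corresponding list point. The vector $a_k$ is the same convex combination of $b_k$ and the points $P_Dx_k^0$, so $|a_k|\le A_2$.

Fix $k$ and $t$. Since $|J|<4q$ at master $t$, some $k'\in\Gamma$ received no vector at that master. Vectors stored in $\Gamma$ at different masters are orthogonal. Projecting $p_k-p_{k'}$ onto $v_{kt}$ therefore gives $\lambda_{kt}M\le2A_2+1/2\le3A_2$. All stored vectors are orthogonal to $e_0$, and there are fewer than $n$ of them in $\Gamma$. Thus
\[
|\ip{e_0}{p_k-b_k}|\le n\cdot\frac{3A_2}{M}\cdot2A_2=\frac12 .
\]
Two scenarios of $\Gamma$ with opposite base points then satisfy $|p_k-p_{k'}|\ge1$, a contradiction.

Every first-stage decision therefore has recourse cost at least $K$ in some scenario, and hence expected cost at least one. The instance is a linear program, so $\zCG\ge1$. The probability-weighted recourse functions have subgradients with entries in $[-4,4]$, so we may take $R=4\sqrt{nK}$. We may also take $L=2\Lambda_0\sqrt{nK}$. Translating $\mathcal Q$ makes the first-stage variables nonnegative without changing any residual.
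\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper determines the worst-case number of masters in aggregated column generation up to a constant factor, for $r\le m-8$ and $\kappa\ge m^C$. The count is proportional to the number of rows removed, multiplied by $\log\kappa$. Changing the partition, changing the step sizes, randomizing, or making full use of the generated columns cannot improve this order for general linking systems. The reason is that a weighted partition has too few parameters to come close to more than one direction of a generic subspace.

For SMIPs with a bounded number of groups per variable, aggregation reduces the number of linking rows from $n_1K$ to $O(n_1)$. For deterministic solution-based rules, a factor $n_1K$ returns in the worst-case number of masters. This does not conflict with the good performance reported in~\cite{KLM}, since our instances are badly conditioned and highly degenerate. It shows that a guarantee with a better dependence on $K$ at high accuracy must use more information, such as the scenario pricing solutions, or make further assumptions.

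Some questions remain. We do not know whether Theorem~\ref{thm:overlap} is tight for large $\omega$, or whether it holds for randomized rules. We have not optimized the dependence on $q$ in Theorem~\ref{thm:smip}. It would also be useful to know whether Theorem~\ref{thm:main} holds for set-partitioning masters, where dynamic aggregation originated.

\end{document}
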